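# Generating and extending strongly representable multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under conditions of Attouch–Brezis type, generalized sums and generalized parallel sums preserve strong representability. We apply these two operations finitely often, under those conditions, to subdifferentials, linear strongly representable multifunctions, and maximally monotone multifunctions on reflexive spaces. We prove that this produces every strongly representable multifunction on a Banach space $E$ if, and only if, $E$ is reflexive. The proof uses a new extension theorem: a bounded monotone set with separable domain has a strongly representable extension exactly when the conjugate of its Fitzpatrick function majorizes the duality pairing. Separability cannot be omitted. We also show that, in every Banach space, each strongly representative function is a pointwise limit of finite rank ones, with pointwise convergence of the conjugates.

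## 0. Introduction

The strongly representable multifunctions of Marques Alves and Svaiter [9] are precisely the maximally monotone multifunctions of Gossez's type (D) (see [10]). The classical examples are subdifferentials, maximally monotone multifunctions on reflexive spaces, and certain linear multifunctions. Voisei and Zălinescu [13] proved that the class is stable under generalized sums, and Simons [12] used his quadrivariate Attouch–Brezis theorem to prove that it is also stable under generalized parallel sums. In this paper, we ask whether this calculus is complete: *can every strongly representable multifunction be assembled from the classical examples by these two operations?* We allow any finite number of steps and any auxiliary Banach spaces, but each step must satisfy the qualification condition of [12]. A positive answer would reduce the theory of type (D) to convex analysis, linear operators and the reflexive case.

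Our main result, Theorem 14, is that the answer is positive for a Banach space exactly when that space is reflexive. In the nonreflexive case, we need a way of producing strongly representable multifunctions that is independent of the calculus. This is supplied by our second main result, Theorem 8.

Section 1 contains the known results that we use. In Section 2, we treat the reflexive case. Even on $\mathbb R^2$, a maximally monotone multifunction need not be the sum of a subdifferential and a skew linear operator (see Borwein–Wiersma [2]). Theorem 4 shows that such a sum on a larger space, followed by one generalized parallel sum, is enough.

In Section 3, we prove the extension theorem. The Debrunner–Flor theorem [3] extends a monotone set without leaving the weak* closed convex hull of its range, but the extension need not be strongly representable. It is known that a *maximally* monotone set is strongly representable exactly when the conjugate of its Fitzpatrick function majorizes the pairing [13, Theorem 12]. Theorem 8 shows that, for a bounded monotone set with separable domain, this inequality is equivalent to the existence of a strongly representable extension, with the same control of the range as in [3]. Nothing is assumed about the dual space, so the theorem applies to every bounded monotone set over $\ell^1$, $L^1[0,1]$ or $C[0,1]$.

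In Section 4, we attach "limit matrices" to a strongly representable multifunction. They are always copositive. For a multifunction produced by the calculus, each of them is the sum of a positive semidefinite matrix and a matrix with nonnegative entries. In Section 5, we show that every copositive matrix occurs on every nonreflexive space. Horn's $5\times5$ matrix then gives Theorem 14.

In Section 6, we show that the calculus becomes complete, in every Banach space, if we also allow pointwise limits of representative functions and their conjugates. In Section 7, we show that Theorem 8 fails without separability.

## 1. The two operations

All Banach spaces are real. For $z=(x,x^*)$ and $w=(y,y^*)$ in $E\times E^*$, put
$$q(z):=\langle x,x^*\rangle,\qquad [z,w]:=\langle x,y^*\rangle+\langle y,x^*\rangle .$$
We use the same notation on $E^*\times E^{**}$, which we identify with the dual of $E\times E^*$. We write $\widehat z:=(x^*,\widehat x)$, where $\widehat x$ is the image of $x$ in $E^{**}$, and $f^@(z):=f^*(\widehat z)$. The symbols $\mathcal G$, $\mathcal R$, $\mathbb I$ and $\pi$ denote graphs, ranges, indicator functions and coordinate projections.

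A proper convex lower semicontinuous function $f$ on $E\times E^*$ is *strongly representative* if $f\ge q$ and $f^*\ge q$. The multifunction $\mathcal Mf$ with graph $\{f=q\}$ is then *strongly representable*. For instance, $(x,x^*)\mapsto\psi(x)+\psi^*(x^*)$ is a strongly representative function for the subdifferential $\partial\psi$ of a proper convex lower semicontinuous function $\psi$.

The *Fitzpatrick function* of a nonempty monotone set $M\subset E\times E^*$ is $\varphi_M(z):=\sup_{w\in M}\big([z,w]-q(w)\big)$. If $M$ is the graph of a maximally monotone multifunction $S$, we write $\varphi_S$. In this case, $\varphi_S^@\ge\varphi_S\ge q$, and each of $\varphi_S$ and $\varphi_S^@$ equals $q$ exactly on $\mathcal G(S)$ (see [6]). In particular, $\varphi_S$ is strongly representative if $E$ is reflexive.

For part (a) of the next result, see [9, Theorem 4.2] and [13, Corollaries 7 and 10]. Part (b) is contained in [10, Theorem 4.4].

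**Theorem 1.** *Let $f$ be a strongly representative function on $E\times E^*$, and $S:=\mathcal Mf$.*

(a) *$S$ is maximally monotone, $f^@=q$ on $\mathcal G(S)$, and $\pi_{E^*}\operatorname{dom}f\subset\overline{\mathcal R(S)}$.*

(b) *The set $\widetilde S:=\{a\in E^*\times E^{**}\colon f^*(a)=q(a)\}$ consists of the limits, in the topology $\text{norm}\times w(E^{**},E^*)$, of the bounded nets $(\widehat{z_\nu})$ with $z_\nu\in\mathcal G(S)$.*

By (b), $\widetilde S$ depends only on $S$, and it is a linear subspace whenever $\mathcal G(S)$ is. The next result is [12, Theorems 8 and 15]; part (a) is due to Voisei and Zălinescu [13, Theorem 16]. We write $\overline h$ for the lower semicontinuous hull of $h$, so that $\overline h^*=h^*$.

**Theorem 2.** *Let $E$ and $F$ be nonzero Banach spaces, and $f$ and $g$ be strongly representative functions on $E\times E^*$ and $F\times F^*$, respectively.*

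(a) *Suppose that $A\in L(E,F)$ and that $L:=\bigcup_{\lambda>0}\lambda[\pi_F\operatorname{dom}g-A(\pi_E\operatorname{dom}f)]$ is a closed subspace. Put $h(x,x^*):=\inf_{y^*\in F^*}[f(x,x^*-A^{\mathbf T}y^*)+g(Ax,y^*)]$. Then $\overline h$ is strongly representative, $\mathcal M\overline h=\mathcal Mf+A^{\mathbf T}(\mathcal Mg)A$, and*
$$h^*(x^*,x^{**})=\min_{y^*\in F^*}\big[f^*(x^*-A^{\mathbf T}y^*,x^{**})+g^*(y^*,A^{\mathbf{TT}}x^{**})\big].\tag{2.1}$$

(b) *Suppose that $B\in L(F,E)$ and that $L:=\bigcup_{\lambda>0}\lambda[\pi_{F^*}\operatorname{dom}g-B^{\mathbf T}(\pi_{E^*}\operatorname{dom}f)]$ is a closed subspace. Put $h(x,x^*):=\inf_{y\in F}[f(x-By,x^*)+g(y,B^{\mathbf T}x^*)]$. Then $\overline h$ is strongly representative, and*
$$h^*(x^*,x^{**})=\min_{y^{**}\in F^{**}}\big[f^*(x^*,x^{**}-B^{\mathbf{TT}}y^{**})+g^*(B^{\mathbf T}x^*,y^{**})\big].\tag{2.2}$$
*If $F$ is reflexive, then $\mathcal M\overline h=\big((\mathcal Mf)^{-1}+B(\mathcal Mg)^{-1}B^{\mathbf T}\big)^{-1}$.*

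**Definition 3.** We call $\mathcal M\overline h$ a *generalized sum* of $\mathcal Mf$ and $\mathcal Mg$ in case (a), and a *generalized parallel sum* in case (b). The condition on $L$ is part of these definitions. A multifunction on a nonzero Banach space is *classical* if it is one of the following:

- the subdifferential of a proper convex lower semicontinuous function;
- a maximally monotone multifunction on a reflexive space;
- a strongly representable multifunction whose graph is a linear subspace.

A multifunction is *elementary* if it can be obtained from classical ones by finitely many generalized sums and generalized parallel sums.

By Theorem 2, elementary multifunctions are strongly representable.

## 2. Generation in reflexive spaces

The construction in this section uses Fitzpatrick's function together with a symmetric, quadratically penalized displacement. The latter device is familiar from the kernel average of Bauschke and Wang [1]. An operator $\Gamma\in L(W,W^*)$ is *skew* if $\langle w,\Gamma w\rangle=0$ for all $w$.

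**Theorem 4.** *Let $E$ be a nonzero Banach space and $S\colon E\rightrightarrows E^*$ be maximally monotone. On $W:=E\times E\times E^*$, define*
$$\Phi(x,v,y^*):=\tfrac12\varphi_S(x+v,y^*)+\tfrac14\|v\|^2,\qquad \Gamma(x,v,y^*):=\tfrac12(y^*,-y^*,\widehat v-\widehat x),$$
*and $B(x,v,y^*):=x$. Then $\Gamma$ is skew, and*
$$S=\big(B(\partial\Phi+\Gamma)^{-1}B^{\mathbf T}\big)^{-1}.\tag{4.1}$$
*If $E$ is reflexive, then $\partial\Phi+\Gamma$ is a generalized sum of $\partial\Phi$ and $\Gamma$, and $S$ is a generalized parallel sum of $\partial\mathbb I_{\{0\}}$ and $\partial\Phi+\Gamma$.*

**Proof.** Clearly $\Gamma$ is skew. Let $J:=\partial\frac12\|\cdot\|^2$. Then $\partial\Phi(x,v,y^*)$ consists of the elements $\frac12(u^*,u^*+v^*,u^{**})$ with $(u^*,u^{**})\in\partial\varphi_S(x+v,y^*)$ and $v^*\in Jv$. Thus $(x^*,0,0)\in(\partial\Phi+\Gamma)(x,v,y^*)$ exactly when there exists $v^*\in Jv$ such that
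$$x^*=y^*-\tfrac12v^*\quad\text{and}\quad\widehat{z'}\in\partial\varphi_S(z),\qquad\text{where } z:=(x+v,y^*),\ z':=(x-v,y^*-v^*).\tag{4.2}$$
If (4.2) holds, then
$$q(z)+q(z')\le\varphi_S(z)+\varphi_S^@(z')=[z,z']=q(z)+q(z')-2\|v\|^2.$$
Hence $v=0$, $v^*=0$ and $\varphi_S(z)=q(z)$, so $(x,x^*)=z\in\mathcal G(S)$. Conversely, if $(x,x^*)\in\mathcal G(S)$, then (4.2) holds with $v=0$, $v^*=0$ and $y^*=x^*$. This proves (4.1).

Now let $E$ be reflexive. Then $\mathbb I_{\mathcal G(\Gamma)}$ is strongly representative. Since $\Gamma$ is everywhere defined, Theorem 2(a) applies, and gives the strongly representative function
$$g(w,w^*):=\Phi(w)+\Phi^*(w^*-\Gamma w)$$
for $\partial\Phi+\Gamma$. Fix $(s,s^*)\in\mathcal G(S)$, and let $(v,v^*)\in E\times E^*$. Then $w:=(s-v,v,s^*)\in\operatorname{dom}\Phi$ and $\frac12(s^*,s^*+v^*,\widehat s)\in\operatorname{dom}\Phi^*$. Adding $\Gamma w$ to the latter element, we see that $(s^*,\frac12v^*,\widehat v)\in\pi_{W^*}\operatorname{dom}g$. Consequently, $\pi_{W^*}\operatorname{dom}g-B^{\mathbf T}(E^*)=W^*$. The result now follows from (4.1) and Theorem 2(b), with $f:=\mathbb I_{\{0\}\times E^*}$. $\square$

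## 3. A Debrunner–Flor theorem for strong representability

We will use the following case of Fan's minimax theorem [5]. Let $X$ and $Y$ be nonempty convex sets, with $Y$ compact, and let $H\colon X\times Y\to\mathbb R$ be affine in each variable and continuous in the second. Then $\inf_X\sup_YH=\sup_Y\inf_XH$.

In Lemmas 5–7, $K$ is a nonempty weak* compact convex subset of $E^*$. We give $E\times K\times\mathbb R$ the product of the norm, weak* and usual topologies. For $p=(x,x^*,\rho)$ and $r=(y,y^*,\sigma)$ in this set, let
$$d(p,r):=\langle x,y^*\rangle+\langle y,x^*\rangle-\rho-\sigma,\qquad e(p):=\tfrac12d(p,p)=\langle x,x^*\rangle-\rho.$$
The function $d$ is symmetric, and is affine and continuous in each variable separately. We say that $p$ *lies over* $x^*$. The function $e$ is affine on the set of points that lie over a given $x^*$.

A set $C\subset E\times K\times\mathbb R$ is *full* if, for all $x^*\in K$ and $\varepsilon>0$, it contains a point $p$ over $x^*$ with $e(p)\ge-\varepsilon$. It is *saturated* if it is closed and convex and $C+\Lambda\subset C$, where
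$$\Lambda:=\{(v,0,s)\colon v\in E,\ s\ge\sup\langle v,K\rangle\}.$$
The *saturation* of a set is the smallest saturated set containing it. For each $r\in E\times K\times\mathbb R$ and $\delta\in\mathbb R$, the set $\{p\colon d(p,r)\le\delta\}$ is saturated. Using this in one variable and then in the other, we see that an inequality "$d\le\delta$ on $C\times C$" passes from $C$ to its saturation.

Our aim is to find a full set on which $d\le0$. We first improve a bound on $d$ relative to a compact set.

**Lemma 5.** *Let $C$ be full and saturated, $\delta>0$, and $d\le\delta$ on $C\times C$. Let $P$ be a nonempty compact convex subset of $C$, $x^*\in K$ and $\varepsilon>0$. Then there exists $p'\in C$ over $x^*$ such that $e(p')=-\varepsilon$ and $d(p',r)\le\frac34\delta$ for all $r\in P$.*

**Proof.** Let $X$ be the set of points of $C$ over $x^*$, and $Y:=\{(t,tr)\colon0\le t\le\frac12,\ r\in P\}$. Then $Y$ is compact and convex, and
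$$H\big(p,(t,tr)\big):=t\big(d(p,r)-\tfrac12\delta\big)-e(p)$$
satisfies the hypotheses of the minimax theorem. Fix $t\in[0,\frac12]$ and $r=(y,y^*,\sigma)\in P$. We will prove that
$$\inf_{p\in X}H\big(p,(t,tr)\big)\le0.\tag{5.1}$$
Let $b^*:=(x^*-ty^*)/(1-t)$.

Suppose first that $b^*\in K$. Given $\eta>0$, choose $r'\in C$ over $b^*$ with $e(r')\ge-\eta$, and let $p:=tr+(1-t)r'\in X$. Expanding $d(p,r)$ and $e(p)$, we obtain
$$t\,d(p,r)-e(p)=t^2e(r)-(1-t)^2e(r')\le\tfrac12t\delta+\eta,$$
which gives (5.1).

If $b^*\notin K$, choose $v\in E$ with $\langle v,b^*\rangle>s:=\sup\langle v,K\rangle$. For $\lambda>0$, translation by $\lambda(v,0,s)$ maps $X$ into itself and changes $H$ by $\lambda(1-t)(s-\langle v,b^*\rangle)$. So the infimum in (5.1) is $-\infty$.

The minimax theorem now provides $p\in X$ such that $H(p,\cdot)\le\varepsilon$ on $Y$. Taking $t=0$ and $t=\frac12$, we see that $c:=e(p)+\varepsilon$ satisfies $c\ge0$ and $c\ge\frac12d(p,r)-\frac14\delta$ for all $r\in P$. Let $p':=p+(0,0,c)\in X$. Then $e(p')=-\varepsilon$ and, for all $r\in P$,
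$$d(p',r)=d(p,r)-c\le\tfrac12d(p,r)+\tfrac14\delta\le\tfrac34\delta.\qquad\square$$

The next lemma is the key step. Each new point is adjusted only against a compact set. However, these compact sets are nested, so in every pair of points one has been adjusted against the other. Averaging turns this into a uniform gain.

**Lemma 6.** *Let $E$ be separable, $C$ be full and saturated, $\delta>0$, and $d\le\delta$ on $C\times C$. Then there exists a full saturated set $C'\subset C$ such that $d\le\frac{15}{16}\delta$ on $C'\times C'$.*

**Proof.** Let $(v_n)$ be dense in $E$. The sets
$$P_n:=C\cap\big(\operatorname{conv}\{v_1,\dots,v_n\}\times K\times[-n,n]\big)$$
are compact and convex, and increase with $n$.

Let $i=(x^*,\varepsilon)\in K\times\,]0,\infty[$. Choose a point $(x,x^*,\rho)\in C$ at which $e>-\varepsilon$. Add to it $(v_j-x,0,\sup\langle v_j-x,K\rangle)$, with $v_j$ sufficiently close to $x$. This gives an integer $n(i)$ and a point $p_i\in P_{n(i)}$ over $x^*$ with $e(p_i)>-\varepsilon$. Lemma 5 gives $p_i'\in C$ over $x^*$ such that $e(p_i')=-\varepsilon$ and $d(p_i',\cdot)\le\frac34\delta$ on $P_{n(i)}$.

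The points $m_i:=\frac12(p_i+p_i')$ form a full subset of $C$. Given two indices $i$ and $j$, we may suppose that $n(j)\le n(i)$. Then $p_j\in P_{n(i)}$, and so
$$d(m_i,m_j)=\tfrac14\big[d(p_i',p_j)+d(p_i,p_j)+d(p_i,p_j')+d(p_i',p_j')\big]\le\tfrac14\big[\tfrac34\delta+3\delta\big]=\tfrac{15}{16}\delta.$$
Let $C'$ be the saturation of the set of all the points $m_i$. $\square$

**Lemma 7.** *Let $E$ be any nonzero Banach space, $Q\subset E\times K\times\mathbb R$ be full, and $d\le0$ on $Q\times Q$. Then there exists a strongly representative function $f$ with $\operatorname{dom}f\subset E\times K$ whose epigraph contains $Q$.*

**Proof.** Define the convex lower semicontinuous function
$$f(x,x^*):=\mathbb I_K(x^*)+\sup_{(y,y^*,\sigma)\in Q}\big[\langle x,y^*\rangle+\langle y,x^*\rangle-\sigma\big].$$
Since $d\le0$ on $Q\times Q$, its epigraph contains $Q$. If $x^*\in K$ and $\varepsilon>0$, choose $(y,x^*,\sigma)\in Q$ with $\langle y,x^*\rangle-\sigma\ge-\varepsilon$. Then $f(x,x^*)\ge\langle x,x^*\rangle-\varepsilon$ for all $x$ and, for all $x^{**}$,
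$$f^*(x^*,x^{**})\ge\langle y,x^*\rangle+\langle x^*,x^{**}\rangle-\sigma\ge\langle x^*,x^{**}\rangle-\varepsilon.$$
If $x^*\notin K$, then $f(x,x^*)=\infty$. Further, choose $v$ with $\langle v,x^*\rangle>s:=\sup\langle v,K\rangle$, and any $(y,y^*,\sigma)\in Q$. Since $f(y+\lambda v,y^*)\le\sigma+\lambda s$ for all $\lambda>0$, we also have $f^*(x^*,x^{**})=\infty$. $\square$

For $M\subset E\times E^*$, write $M^\sharp:=\{(z,q(z))\colon z\in M\}$. Condition (d) below is a one-sided form of Grothendieck's double limit condition.

**Theorem 8.** *Let $E$ be a nonzero Banach space, $M$ be a nonempty bounded monotone subset of $E\times E^*$, and $K$ be a weak\* compact convex set containing $\pi_{E^*}M$. Consider the following conditions.*

(a) *There exists a strongly representable $S$ with $M\subset\mathcal G(S)$ and $\mathcal R(S)\subset K$.*

(b) *There exists a strongly representable $S$ with $M\subset\mathcal G(S)$.*

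(c) *$\varphi_M^*\ge q$ on $E^*\times E^{**}$.*

(d) *Every sequence $(x_n,x_n^*,\rho_n)$ in $\operatorname{conv}M^\sharp$ satisfies $\inf_{n<l}\big[\langle x_n,x_l^*\rangle-\rho_n\big]\le0$.*

*Then* (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Leftrightarrow$(d). *If $\pi_EM$ is separable, then all four conditions are equivalent.*

**Proof.** Let $\mathcal H(M)$ be the weak* closed convex hull of $\{(\widehat z,q(z))\colon z\in M\}$ in $E^*\times E^{**}\times\mathbb R$. This set is weak* compact. By the Fenchel–Moreau theorem for the weak* topology, the epigraph of $\varphi_M^*$ is $\mathcal H(M)+(\{0\}\times[0,\infty[)$. So (c) is equivalent to
$$(a,\rho)\in\mathcal H(M)\quad\Longrightarrow\quad q(a)\le\rho.\tag{8.1}$$

Obviously (a) implies (b). If (b) holds with $S=\mathcal Mf$, then Theorem 1(a) shows that the weak* closed convex set $\operatorname{epi}f^*$ contains $\mathcal H(M)$. This gives (8.1).

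Suppose that (d) fails, so that $\langle x_n,x_l^*\rangle\ge\rho_n+\varepsilon$ for some $\varepsilon>0$ and all $n<l$. Let $(x^*,x^{**},\rho)$ be a weak* cluster point of $(x_n^*,\widehat{x_n},\rho_n)$. Then $\langle x_n,x^*\rangle\ge\rho_n+\varepsilon$ for all $n$, and so $\langle x^*,x^{**}\rangle\ge\rho+\varepsilon$. Thus (8.1) fails.

Conversely, let $(x^*,x^{**},\rho)\in\mathcal H(M)$, $\varepsilon>0$ and $\langle x^*,x^{**}\rangle>\rho+\varepsilon$. We can choose $(x_l,x_l^*,\rho_l)\in\operatorname{conv}M^\sharp$ inductively so that
$$\langle x_l,x^*\rangle>\rho_l+\varepsilon\qquad\text{and}\qquad\langle x_n,x_l^*\rangle>\rho_n+\varepsilon\quad(n<l).$$
Indeed, at each stage these inequalities only require $(x_l^*,\widehat{x_l},\rho_l)$ to lie in a certain weak* neighborhood of $(x^*,x^{**},\rho)$. Thus (d) fails.

It remains to prove that (c) implies (a) when $\pi_EM$ is separable. By Lemma 7, it suffices to find
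$$\text{a full set }Q\subset E\times K\times\mathbb R\text{ such that }M^\sharp\subset Q\text{ and }d\le0\text{ on }Q\times Q.\tag{8.2}$$

Suppose first that $E$ is separable, and let $R:=\sup\{\|x\|\colon x\in\pi_EM\}$. Let $x^*\in K$. Every $(y^*,y^{**},\sigma)\in\mathcal H(M)$ satisfies $\|y^{**}\|\le R$. Hence, from the minimax theorem and (8.1),
$$\begin{aligned}\inf_{\|x\|\le R}\big[\varphi_M(x,x^*)-\langle x,x^*\rangle\big]&=\inf_{\|x\|\le R}\ \sup_{\mathcal H(M)}\big[\langle x,y^*-x^*\rangle+\langle x^*,y^{**}\rangle-\sigma\big]\\&=\sup_{\mathcal H(M)}\big[-R\|y^*-x^*\|+\langle x^*,y^{**}\rangle-\sigma\big]\\&\le\sup_{\mathcal H(M)}\big[\langle y^*,y^{**}\rangle-\sigma\big]\le0.\end{aligned}$$
So the set $\{(x,x^*,\rho)\colon\|x\|\le R,\ x^*\in K,\ \rho\ge\varphi_M(x,x^*)\}$ is full. On this set, $x$ and $x^*$ are bounded and $\rho$ is bounded below. Its saturation $C_0$ therefore satisfies $d\le\delta_0$ on $C_0\times C_0$ for some $\delta_0>0$. By the definition of $\varphi_M$, it also satisfies $d\le0$ on $C_0\times M^\sharp$.

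Lemma 6 gives full sets $C_0\supset C_1\supset\cdots$ with $d\le\delta_n:=(15/16)^n\delta_0$ on $C_n\times C_n$. Let
$$Q:=M^\sharp\cup\bigcup_{n\ge0}\big(C_n+(0,0,\delta_n)\big).$$
Since $\delta_n\to0$, $Q$ is full. We have $d\le0$ on $M^\sharp\times M^\sharp$ by monotonicity, $d\le0$ on $C_n\times M^\sharp$, and $d\le\delta_n$ on $C_n\times C_l$ for $n\le l$. This establishes (8.2).

In general, let $E_0$ be a nonzero closed separable subspace containing $\pi_EM$. Let $M_0$ and $K_0$ be obtained from $M$ and $K$ by restricting functionals to $E_0$. Condition (d) passes from $M$ to $M_0$, so there exists $Q_0$ satisfying (8.2) for $E_0$, $K_0$ and $M_0$. Then
$$Q:=\{(x,x^*,\rho)\in E_0\times K\times\mathbb R\colon(x,x^*|_{E_0},\rho)\in Q_0\}$$
satisfies (8.2). $\square$

## 4. Limit matrices

We now introduce the invariant that will distinguish elementary multifunctions from general ones. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

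**Definition 9.** Let $S$ be strongly representable and, for $i=1,\dots,m$, let $(a_n^i)_n$ be a bounded sequence in $\widetilde S$. Let $a^i$ be its weak* limit along $\mathcal U$, and $\rho_i:=\lim_{\mathcal U}q(a_n^i)$. We call the symmetric matrix
$$k_{ij}:=\rho_i+\rho_j-[a^i,a^j]$$
a *limit matrix* of $S$.

A symmetric matrix $k$ is *copositive* if $\sum k_{ij}t_it_j\ge0$ whenever all $t_i\ge0$. We call it *decomposable* if it is the sum of a positive semidefinite matrix and a symmetric matrix with nonnegative entries.

**Lemma 10.** *Every limit matrix of a strongly representable multifunction is copositive. Every limit matrix of a classical multifunction is decomposable.*

**Proof.** Let $f$ be any strongly representative function for $S$. Since $f^*$ is weak* lower semicontinuous,
$$f^*(a^i)\le\rho_i.\tag{10.1}$$
If $t_i\ge0$ and $\sum t_i=1$, then
$$\tfrac12\sum k_{ij}t_it_j=\sum t_i\rho_i-q\Big(\sum t_ia^i\Big)\ge(f^*-q)\Big(\sum t_ia^i\Big)\ge0.$$
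This proves the first assertion.

If $S=\partial\psi$, write $a^i=(x_i^*,x_i^{**})$. Then (10.1) gives $\psi^*(x_i^*)+\psi^{**}(x_i^{**})\le\rho_i$, and so $k_{ij}\ge0$ by the Fenchel–Young inequality.

If $E$ is reflexive, write $a^i=\widehat{z_i}$ and take $f=\varphi_S$. Since $\varphi_S\le\varphi_S^@$, we have $\rho_i+\rho_j\ge\varphi_S(z_i)+\varphi_S^@(z_j)\ge[z_i,z_j]$. Again, $k_{ij}\ge0$.

Finally, let $\mathcal G(S)$ be a subspace. By Theorem 1(b), $\widetilde S$ is a subspace on which $q\ge0$. So there exist a Hilbert space $\mathfrak H$ and a linear map $V\colon\widetilde S\to\mathfrak H$ such that $(Va\,|\,Vb)=[a,b]$. The sequence $(Va_n^i)_n$ is bounded; let $\xi_i$ be its weak limit along $\mathcal U$. Then $\frac12\|\xi_i\|^2\le\rho_i$, so the first term in
$$k_{ij}=\big(\rho_i+\rho_j-(\xi_i\,|\,\xi_j)\big)+\big((\xi_i\,|\,\xi_j)-[a^i,a^j]\big)\tag{10.2}$$
is nonnegative.

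Let $t_1,\dots,t_m$ be real, $a:=\sum t_ia^i$ and $\xi:=\sum t_i\xi_i$. Then $(a,\xi)$ lies in the closure of the graph of $V$ for the topology weak* $\times$ weak. This graph is convex, so it has the same closure for the topology weak* $\times$ norm. Choose a net $(b_\nu)$ in $\widetilde S$ such that $b_\nu\to a$ weak* and $Vb_\nu\to\xi$ in norm. Then
$$q(a)\le f^*(a)\le\liminf_\nu q(b_\nu)=\tfrac12\|\xi\|^2.$$
Thus the second term in (10.2) is a positive semidefinite matrix. $\square$

The next lemma uses both the exactness of (2.1)–(2.2) and the qualification conditions.

**Lemma 11.** *In either part of Theorem 2, every limit matrix of $\mathcal M\overline h$ is the sum of a limit matrix of $\mathcal Mf$ and a limit matrix of $\mathcal Mg$.*

**Proof.** Consider part (a). To $a=(x^*,x^{**})$ and $y^*\in F^*$, associate
$$b:=(x^*-A^{\mathbf T}y^*,x^{**})\qquad\text{and}\qquad c:=(y^*,A^{\mathbf{TT}}x^{**}).$$
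These depend weak* continuously on $(a,y^*)$. For any two such triples,
$$[a,a']=[b,b']+[c,c'],\quad\text{and in particular}\quad q(a)=q(b)+q(c).\tag{11.1}$$
Further, $f^*(b)+g^*(c)$ is the supremum, over $(u,u^*)\in\operatorname{dom}f$ and $(v,v^*)\in\operatorname{dom}g$, of
$$\langle v-Au,y^*\rangle+\langle u,x^*\rangle+\langle u^*+A^{\mathbf T}v^*,x^{**}\rangle-f(u,u^*)-g(v,v^*).\tag{11.2}$$
In particular, it depends on $y^*$ only through $y^*|_L$.

Let $(a_n)$ be a bounded sequence with $h^*(a_n)=q(a_n)$. By (2.1), we can choose $y_n^*$ so that $f^*(b_n)+g^*(c_n)=q(a_n)$. By (11.2), $\sup_n\langle y,y_n^*\rangle<\infty$ for all $y\in L$. Since $L$ is a Banach space, the uniform boundedness theorem shows that the restrictions $y_n^*|_L$ are bounded in norm. Replacing $y_n^*$ by a norm-preserving extension of $y_n^*|_L$, we may suppose that $(y_n^*)$ is bounded.

Then $(b_n)$ and $(c_n)$ are bounded. Since $f^*\ge q$ and $g^*\ge q$, (11.1) gives $f^*(b_n)=q(b_n)$ and $g^*(c_n)=q(c_n)$. We do this for each of the $m$ sequences in Definition 9. The result follows by applying (11.1) to the terms of these sequences and to their weak* limits.

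For part (b), use (2.2), with $b:=(x^*,x^{**}-B^{\mathbf{TT}}y^{**})$ and $c:=(B^{\mathbf T}x^*,y^{**})$. Then (11.1) still holds, and (11.2) becomes
$$\langle v^*-B^{\mathbf T}u^*,y^{**}\rangle+\langle u+Bv,x^*\rangle+\langle u^*,x^{**}\rangle-f(u,u^*)-g(v,v^*).$$
The rest of the argument is unchanged, with $L\subset F^*$ and $y_n^{**}$ in place of $y_n^*$. $\square$

Lemmas 10 and 11, and induction on the number of operations, give the following result.

**Theorem 12.** *Every limit matrix of an elementary multifunction is decomposable.*

## 5. Generation in nonreflexive spaces

We will use James's theorem [8] that, for any nonreflexive Banach space $E_1$, there are bounded sequences $(s_n)_{n\ge1}$ in $E_1$ and $(s_n^*)_{n\ge1}$ in $E_1^*$ such that $\langle s_n,s_l^*\rangle=1$ for $l\le n$ and $\langle s_n,s_l^*\rangle=0$ for $l>n$.

**Theorem 13.** *Let $E$ be a nonreflexive Banach space and $k$ be a copositive $m\times m$ matrix. Then $k$ is a limit matrix of a strongly representable multifunction on $E$ with bounded range.*

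**Proof.** Choose a biorthogonal system $(v_i,v_i^*)_{i\le m}$ in $E\times E^*$. The subspace $E_1:=\bigcap_i\ker v_i^*$ is nonreflexive. Choose $s_n$ and $s_n^*$ as above, extend each $s_n^*$ to $E$ so that it vanishes at $v_1,\dots,v_m$, and put $s_0:=0$. Let $c:=\max|k_{ij}|$, and let $i(n)\in\{1,\dots,m\}$ be congruent to $n$ modulo $m$. Define
$$x_n^*:=s_n^*+v_{i(n)}^*,\qquad x_n:=-\tfrac12\sum_jk_{i(n)j}v_j+\tfrac12k_{i(n)i(n)}(s_n-s_{n-1})-cs_{n-1}.$$
Then
$$\langle x_n,x_l^*\rangle=\begin{cases}-\frac12k_{i(n)i(l)}&(l>n),\\0&(l=n),\\-\frac12k_{i(n)i(l)}-c&(l<n).\end{cases}\tag{13.1}$$
So $\langle x_n,x_l^*\rangle+\langle x_l,x_n^*\rangle\le0$ for all $n$ and $l$. Thus $M:=\{(x_n,x_n^*)\colon n\ge1\}$ is a bounded monotone set on which $q=0$.

We now verify (8.1). Let $(x^*,x^{**})$ be the weak* limit of a net $\sum_n\mu_\nu(n)(x_n^*,\widehat{x_n})$, where each $\mu_\nu$ is a finitely supported probability on $\mathbb N$. Passing to a subnet, we obtain numbers $\lambda_n\ge0$ and $t_i\ge0$ such that
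$$\mu_\nu(n)\to\lambda_n\qquad\text{and}\qquad\sum_{i(n)=i}\mu_\nu(n)\to t_i+\sum_{i(n)=i}\lambda_n.$$
Suppose that a real sequence $\psi$ has a finite limit $\psi_i$ along each residue class $i$. Then $\psi(n)-\psi_{i(n)}\to0$, and so
$$\sum_n\mu_\nu(n)\psi(n)\to\sum_n\lambda_n\psi(n)+\sum_it_i\psi_i.\tag{13.2}$$
Applying this to $l\mapsto\langle x_n,x_l^*\rangle$ gives
$$\langle x_n,x^*\rangle=\sum_l\lambda_l\langle x_n,x_l^*\rangle-\tfrac12\sum_jk_{i(n)j}t_j.$$
As $n\to\infty$ in the class $i$, this tends to $-\sum_l\lambda_l(\frac12k_{i\,i(l)}+c)-\frac12\sum_jk_{ij}t_j$, by dominated convergence. A second application of (13.2) now gives
$$\langle x^*,x^{**}\rangle=\sum_{n,l}\lambda_n\lambda_l\langle x_n,x_l^*\rangle-\sum_{i,n}t_i\lambda_n\big(k_{i\,i(n)}+c\big)-\tfrac12\sum_{i,j}k_{ij}t_it_j.$$
This is nonpositive, by the monotonicity of $M$, the choice of $c$ and the copositivity of $k$.

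Since $M$ is countable, Theorem 8 provides a strongly representable $S$ with bounded range such that $M\subset\mathcal G(S)$. In Definition 9, take $a_n^i:=(x_{i+nm}^*,\widehat{x_{i+nm}})$. Then $\rho_i=0$, and the first line of (13.1) gives $[a^i,a^j]=-k_{ij}$. $\square$

**Theorem 14.** *Let $E$ be a nonzero Banach space. The following conditions are equivalent.*

(a) *$E$ is reflexive.*

(b) *Every strongly representable multifunction on $E$ can be obtained from subdifferentials and a bounded skew operator on a reflexive space by one generalized sum followed by one generalized parallel sum.*

(c) *Every strongly representable multifunction on $E$ is elementary.*

*If $E$ is not reflexive, then there exist a strongly representable $S$ on $E$ with bounded range, a bounded set $M\subset\mathcal G(S)$ and $\varepsilon>0$ such that, for every elementary $T$ on $E$,*
$$\sup_{z\in M}\operatorname{dist}\big(z,\mathcal G(T)\big)\ge\varepsilon.\tag{14.1}$$

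**Proof.** Theorem 4 shows that (a) implies (b), and clearly (b) implies (c). So it suffices to prove the final assertion.

We use Horn's matrix (see [4] and [7]). With indices modulo $5$, let $k_{ij}:=-1$ if $j=i\pm1$, and $k_{ij}:=1$ otherwise. Then
$$\sum k_{ij}t_it_j=(t_1-t_2+t_3-t_4+t_5)^2+4t_2t_5+4t_1(t_4-t_5).$$
By cyclic symmetry, we may take $t_5$ to be the smallest coordinate, so $k$ is copositive.

Let $X_{ii}:=5$, $X_{i,i\pm1}:=3$, and $X_{ij}:=0$ otherwise. The matrix $X$ has nonnegative entries, and its eigenvalues $5+6\cos(2\pi j/5)$ are positive. Hence $\sum X_{ij}k'_{ij}\ge0$ for every decomposable $k'$. On the other hand, $\sum X_{ij}k_{ij}=-5$. So $k$ lies at a positive distance from the set of decomposable matrices.

Let $M$ and $S$ be as in the proof of Theorem 13 for this $k$. Suppose that $0<\varepsilon\le1$ and that $T$ is strongly representable and violates (14.1). Replace each $(x_n,x_n^*)$ by a point of $\mathcal G(T)$ at distance less than $\varepsilon$. The weak* limits $a^i$ move by at most $\varepsilon$ in norm. We therefore obtain a limit matrix $k'$ of $T$ with $|k'_{ij}-k_{ij}|\le N\varepsilon$, where $N$ depends only on $M$. If $\varepsilon$ is sufficiently small, then $k'$ is not decomposable and so, by Theorem 12, $T$ is not elementary. $\square$

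**Remark 15.** Diananda [4] proved that every copositive matrix of order at most four is decomposable, so the argument above needs five sequences. Note also that (4.1) holds in every Banach space. Thus Theorem 14 depends on the requirement, in Definition 3, that every step satisfy the hypotheses of Theorem 2.

## 6. Limits of functions of finite rank

By (14.1), approximation that is uniform on bounded sets does not make the calculus complete. We now show that pointwise approximation does.

Let $F$ be a nonzero finite-dimensional space, $A\in L(E,F)$ be surjective, and $k$ be strongly representative on $F\times F^*$. Define $g(x,A^{\mathbf T}y^*):=k(Ax,y^*)$, and $g(x,x^*):=\infty$ for $x^*\notin A^{\mathbf T}(F^*)$. We say that such a function $g$ has *finite rank*. Direct computation gives $g^*(A^{\mathbf T}y^*,x^{**})=k^@(A^{\mathbf{TT}}x^{**},y^*)$, and $g^*=\infty$ elsewhere. So $g$ is strongly representative. Moreover, $\mathcal Mg=A^{\mathbf T}(\mathcal Mk)A$ is elementary, being a generalized sum of the zero operator and $\mathcal Mk$.

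We will use the theorem of Martínez-Legaz and Svaiter [11] that, on a reflexive space, every minimal element of the set of convex functions majorizing $q$ is the Fitzpatrick function of a maximally monotone multifunction.

**Theorem 16.** *Let $E$ be a nonzero Banach space and $f$ be proper, convex and lower semicontinuous on $E\times E^*$. Then $f$ is strongly representative if, and only if, there exists a net $(g_\nu)$ of functions of finite rank such that $g_\nu\to f$ pointwise on $E\times E^*$ and $g_\nu^*\to f^*$ pointwise on $E^*\times E^{**}$.*

**Proof.** The inequalities $g_\nu\ge q$ and $g_\nu^*\ge q$ pass to pointwise limits, which proves sufficiency.

Conversely, let $f$ be strongly representative, and let $Z\subset\operatorname{dom}f$ and $Z'\subset\operatorname{dom}f^*$ be nonempty and finite. We will find $g$ of finite rank such that
$$g\le f\text{ on }Z\qquad\text{and}\qquad g^*\le f^*\text{ on }Z'.\tag{16.1}$$
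Let $G$ be a nonzero finite-dimensional subspace of $E^*$ containing the $E^*$-components of all the elements of $Z$ and $Z'$. Let $F:=G^*$, and let $A\colon E\to F$ be the evaluation map, so that $A^{\mathbf T}$ is the inclusion of $F^*=G$ in $E^*$.

Let $u$ be the largest convex function on $F\times F^*$ such that $u(Ax,x^*)\le f(x,x^*)$ for $(x,x^*)\in Z$. Let $v$ be the largest such that $v(A^{\mathbf{TT}}x^{**},x^*)\le f^*(x^*,x^{**})$ for $(x^*,x^{**})\in Z'$. The maps used here preserve the pairings. Thus the convexity of $f$ and $f^*$ and the Fenchel–Young inequality give $u\ge q$, $v\ge q$ and $u(b)+v(c)\ge[b,c]$ for all $b,c$. For $\lambda,\mu>0$ with $\lambda+\mu=1$, it follows that
$$\lambda u(b)+\mu v(c)=\lambda^2u(b)+\lambda\mu\big(u(b)+v(c)\big)+\mu^2v(c)\ge q(\lambda b+\mu c).$$
So the convex hull of $\min(u,v)$ majorizes $q$. By Zorn's lemma and [11], there exists a maximally monotone $T$ on $F$ such that $\varphi_T\le\min(u,v)$.

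Let $k:=\max(\varphi_T,v^@)$. Then $q\le k\le u$ and $k^@\le v$. Also $k\le\varphi_T^@$, and so $k^@\ge\varphi_T\ge q$. Thus $k$ is strongly representative, and the corresponding function $g$ satisfies (16.1).

Now direct the pairs $\nu=(Z,Z')$ by inclusion. By (16.1), $\limsup g_\nu\le f$ and $\limsup g_\nu^*\le f^*$. The inequality $g_\nu(z)+g_\nu^*(a)\ge\langle z,a\rangle$ then gives
$$\liminf g_\nu(z)\ge\sup_a\big[\langle z,a\rangle-f^*(a)\big]=f(z),$$
and similarly $\liminf g_\nu^*(a)\ge f^*(a)$. $\square$

## 7. The separability hypothesis in Theorem 8

Let $\Omega:=[0,\omega]\times[0,\omega_1]$ be the Tychonoff plank, with the product topology and the coordinatewise order. It is a scattered compact space, so every Radon measure on it is purely atomic.

**Theorem 17.** *Let $E:=C(\Omega\times\{1,2\})$. There exists a bounded monotone set $M\subset E\times E^*$ such that $\varphi_M^*\ge q$, but $M$ is not contained in the graph of any strongly representable multifunction.*

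**Proof.** Let $\theta_1(\beta_1,\beta_2):=(\omega,\beta_2)$ and $\theta_2(\beta_1,\beta_2):=(\beta_1,\omega_1)$. Write $\delta_{\beta,j}$ for evaluation at $(\beta,j)$, and let
$$w_{\beta,j}:=3\delta_{\beta,j}-\delta_{\theta_j\beta,j}-\delta_{\beta,3-j}\qquad(\beta\in\Omega,\ j=1,2).$$
Let $I$ be the (dense) set of isolated points of $\Omega$. For $\alpha\in I$, define $u_\alpha\in E$ by
$$\big(u_\alpha(\beta,1),u_\alpha(\beta,2)\big):=\begin{cases}(1,-1)&(\beta=\alpha),\\(4,8)&(\beta_1>\alpha_1,\ \beta_2=\alpha_2),\\(-8,-4)&(\beta_1=\alpha_1,\ \beta_2>\alpha_2),\\(-20,20)&(\beta_1>\alpha_1,\ \beta_2>\alpha_2),\\(0,0)&(\beta\not\ge\alpha).\end{cases}$$
Let $\chi_\alpha\in E$ be $1$ where $\beta\not\ge\alpha$ and $0$ elsewhere. Put $u_{\alpha,1}:=u_\alpha-80\chi_\alpha$ and $u_{\alpha,2}:=-u_\alpha-80\chi_\alpha$. Substitution shows that
$$\langle u_{\alpha,i},w_{\beta,j}\rangle\ \begin{cases}=-60(-1)^{i+j}&\text{if }\beta_1>\alpha_1\text{ and }\beta_2>\alpha_2,\\=0&\text{for all other }\beta\ge\alpha,\\\le-60&\text{if }\beta\not\ge\alpha.\end{cases}\tag{17.1}$$
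(In the last case, $\langle\chi_\alpha,w_{\beta,j}\rangle\ge1$ and $|\langle u_\alpha,w_{\beta,j}\rangle|\le20$.) If $\alpha\ne\beta$, then $\beta\not\ge\alpha$ or $\alpha\not\ge\beta$. It follows that
$$M:=\{(u_{\alpha,i},w_{\alpha,i})\colon\alpha\in I,\ i=1,2\}$$
is a bounded monotone set on which $q=0$.

We next verify (8.1). Let $(x^*,x^{**},0)\in\mathcal H(M)$ be the limit of convex combinations with weights $\mu_\nu$. Passing to a subnet, we may suppose that $\mu_\nu$ converges weak* to a Radon probability $\mu$ on $\Omega\times\{1,2\}$. Since $w_{\beta,j}$ depends weak* continuously on $\beta$, we have the norm convergent expansion $x^*=\sum\mu(\beta,j)w_{\beta,j}$.

For fixed $(\beta,j)$, let $\kappa(\cdot\,;\beta,j)$ be the least upper semicontinuous function on $\Omega\times\{1,2\}$ that majorizes $(\alpha,i)\mapsto\langle u_{\alpha,i},w_{\beta,j}\rangle$ on $I\times\{1,2\}$. Then $\langle w_{\beta,j},x^{**}\rangle\le\int\kappa(\cdot\,;\beta,j)\,d\mu$, and so
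$$\langle x^*,x^{**}\rangle\le\sum_{\gamma,i,\beta,j}\mu(\gamma,i)\mu(\beta,j)\,\kappa(\gamma,i;\beta,j).\tag{17.2}$$
By (17.1), $\kappa\le60$ everywhere, and $\kappa\le-60$ when $\gamma$ lies in the open set $\{\gamma\colon\beta\not\ge\gamma\}$. So the terms in (17.2) with $\gamma\ne\beta$ have a nonpositive sum.

The points $\alpha\in I$ near $\beta$ satisfy $\alpha\le\beta$, with strict inequality exactly in those coordinates in which $\beta$ is a limit ordinal. So, for each $\beta$, the terms with $\gamma=\beta$ add up to either $0$ or $-60\big(\mu(\beta,1)-\mu(\beta,2)\big)^2$. This proves (8.1), and hence $\varphi_M^*\ge q$.

Suppose now that $M\subset\mathcal G(\mathcal Mf)$, with $f$ strongly representative. Apply Theorem 2(a) with $A$ the identity and $g(x,x^*):=\mathbb I_{\{\|x\|\le81\}}(x)+81\|x^*\|$. The qualification condition holds because $\|u_{\alpha,i}\|\le80$. We obtain a strongly representable $S$ whose graph contains $M$ and whose domain lies in the ball of radius $81$. Since $\pi_{E^*}\operatorname{dom}\overline h=E^*$, Theorem 1(a) shows that $\mathcal R(S)$ is dense.

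Let $\eta:=10^{-3}$. For $\alpha\in I$ and $i=1,2$, choose $(x_{\alpha,i},x^*_{\alpha,i})\in\mathcal G(S)$ with $\|x^*_{\alpha,i}-\delta_{\alpha,i}\|<\eta$. Three applications of monotonicity give
$$\sum_{i=1}^2\langle x_{\alpha,i}-u_{\alpha,i},\delta_{\alpha,i}-w_{\alpha,i}\rangle+\langle x_{\alpha,1}-x_{\alpha,2},\delta_{\alpha,1}-\delta_{\alpha,2}\rangle\ge-648\eta.$$
The left side equals $\sum_i\big[x_{\alpha,i}(\theta_i\alpha,i)-x_{\alpha,i}(\alpha,i)\big]-2$. So there exists $i=i(\alpha)$ such that
$$x_{\alpha,i}(\theta_i\alpha,i)-x_{\alpha,i}(\alpha,i)>\tfrac12.\tag{17.3}$$

Either there is an isolated ordinal $\gamma<\omega_1$ such that $i(n,\gamma)=1$ for all $n<\omega$, or there is an $n<\omega$ such that $i(n,\gamma)=2$ for uncountably many $\gamma$. In both cases, we obtain $i\in\{1,2\}$, a set $I'\subset I$ and a point $\beta\in\overline{I'}$ such that $i(\alpha)=i$ and $\theta_i\alpha=\beta$ for all $\alpha\in I'$.

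By continuity, we can choose $\alpha^1,\alpha^2,\ldots\in I'$ inductively so that $(x_n,x_n^*):=(x_{\alpha^n,i},x^*_{\alpha^n,i})$ satisfies $|x_n(\alpha^l,i)-x_n(\beta,i)|<\frac18$ whenever $n<l$. Then (17.3) gives
$$\langle x_n,x_l^*\rangle-\langle x_n,x_n^*\rangle>\tfrac12-\tfrac18-162\eta>\tfrac15\qquad(n<l).$$
This contradicts the implication (b)$\Rightarrow$(d) of Theorem 8, applied to the bounded subset $\{(x_n,x_n^*)\colon n\ge1\}$ of $\mathcal G(S)$. $\square$

Condition (d) of Theorem 8 passes to subsets, so every countable subset of this set $M$ does have a strongly representable extension.
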